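\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{Kemeny ranking is NP-hard for three voters\\ in every normed plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escoffier, Spanjaard and Tydrichov\'a proved that Kemeny ranking is NP-hard when the voters, whose number is unbounded, rank the candidates by their $\ell_1$, $\ell_2$ or $\ell_\infty$ distance in the plane. They conjectured the same for the other $\ell_p$ norms. We prove that the problem is NP-hard under every norm on the plane, already for three voters, and also for any fixed number $n\ge5$ of voters. Under the $\ell_p$ norms, this holds even if the positions are part of the input. Four voters behave differently: in the plane, the problem is polynomial if the norm comes from an inner product, and NP-hard under every other norm. Altogether, we determine the complexity of computing a Kemeny ranking or a Slater ranking from the voters' rankings, for every fixed dimension, norm and number of voters.
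\end{abstract}

\section{Introduction}

The Kemeny rule \cite{kemeny} aggregates the rankings of several voters into a ranking that has as few pairwise disagreements with them as possible. Computing such a ranking is NP-hard \cite{btt}, and two kinds of restrictions on the input have received particular attention.

The first kind is geometric. Preferences are $k$-Euclidean under a norm if voters and candidates can be placed in $\R^k$ so that each voter ranks the candidates by increasing distance. For $k=1$ the problem is easy. Escoffier, Spanjaard and Tydrichov\'a \cite{est} showed that it is NP-hard for $k=2$ under $\ell_1$, $\ell_2$ and $\ell_\infty$, and conjectured that this extends to all $\ell_p$ norms. Their proofs realize an arbitrary weighted tournament with weights of equal parity (a bipartite one for $\ell_1$ and $\ell_\infty$), using at least two voters per arc. Realizing all tournaments requires an unbounded number of voters, even without geometric constraints \cite{stearns}.

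The second kind of restriction fixes the number $n$ of voters. For unrestricted preferences, hardness was proved for even $n\ge4$ by Dwork et al.~\cite{dwork}, for odd $n\ge7$ by Bachmeier et al.~\cite{bachmeier}, and recently for $n=3$, hence for all $n\ge3$, by Peters \cite{peters} and independently by Madarasi \cite{madarasi}.

We show that the problem stays hard when both restrictions are imposed together, whatever the norm.

\begin{theorem}\label{th:three}
Fix any norm on $\R^2$, and let $n=3$ or $n\ge5$ be fixed. Kemeny ranking is NP-hard on profiles of $n$ voters that are 2-Euclidean under this norm. Under $\ell_p$, for every fixed $p\in[1,\infty]$, hardness persists when the input includes a representation with rational coordinates.
\end{theorem}

This proves the conjecture of \cite{est}, and it strengthens both the hardness theorem of \cite{est} and the three-voter hardness theorem of \cite{peters,madarasi}. The value $n=4$ is a true exception, and it singles out the usual Euclidean plane.

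\begin{theorem}\label{th:four}
Fix $k\ge2$ and a norm on $\R^k$. On profiles of four voters that are $k$-Euclidean under this norm, Kemeny ranking is solvable in polynomial time if $k=2$ and the norm comes from an inner product. In all other cases it is NP-hard.
\end{theorem}

In Theorem~\ref{th:four}, and in Theorem~\ref{th:three} for a general norm, the input is the profile alone. We prove that the hard profiles have a representation, but make no claim about computing one; the norm need not even be computable.

All our proofs apply also to the Slater rule \cite{slater}, which counts the majority comparisons that a ranking contradicts. We thus obtain a complete classification for both rules.

\begin{corollary}\label{cor}
Fix $k\ge1$, a norm on $\R^k$, and $n\ge1$. Given a profile of $n$ voters that is $k$-Euclidean under this norm, Kemeny ranking and Slater ranking are solvable in polynomial time if $k=1$, if $n\le2$, or if $(k,n)=(2,4)$ and the norm comes from an inner product. In all other cases both are NP-hard.
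\end{corollary}

Our reductions use large blocks of candidates to fix most of an optimal ranking, and single candidates that choose where to be inserted. This technique is due to Conitzer \cite{conitzer}, and it is also the basis of \cite{peters,madarasi}. In the latter two papers, two voters place the candidate of an edge at its two endpoints, and a third voter, who goes through the gadgets backwards, places it at the midpoint. Our three-voter profiles have a related shape, but the third voter must always use the left endpoint. This is what makes them representable under every norm, and it calls for different gadgets. The polynomial cases follow from classical arguments of spatial voting, in the spirit of \cite{ddh}; our contribution lies in the hardness results.

Section~\ref{sec:def} gives the definitions. Theorem~\ref{th:three} is proved in Section~\ref{sec:three}. Section~\ref{sec:easy} treats the polynomial cases, and Section~\ref{sec:four} the hard cases of Theorem~\ref{th:four}.

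\section{Definitions and notations}\label{sec:def}

\subsection{Kemeny and Slater ranking}

A profile is a list of strict rankings of a finite set of candidates, one for each voter. The \emph{margin} of $x$ over $y$ is the number of voters who prefer $x$ to $y$, minus the number who prefer $y$ to $x$. If it is positive, we say that $x$ \emph{beats} $y$, and call $x\to y$ an \emph{arc}. A ranking \emph{violates} this arc if it puts $y$ before $x$.

\begin{definition}
Kemeny ranking asks for a ranking that minimizes the sum of the margins of the violated arcs. Slater ranking asks for a ranking that minimizes their number.
\end{definition}

The first objective differs from the total number of pairwise disagreements with the voters by a quantity that depends only on the profile. So this is the usual Kemeny problem.

\subsection{Euclidean preferences under a norm}

\begin{definition}
A profile is \emph{$k$-Euclidean} under a norm $\|\cdot\|$ on $\R^k$ if its voters and candidates can be mapped to points of $\R^k$ so that voter $v$ prefers $x$ to $y$ exactly when $\|v-x\|<\|v-y\|$. Such a map is a \emph{representation}.
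\end{definition}

A representation in a subspace is a representation in the whole space. Hence Theorem~\ref{th:three} carries over to all $k\ge2$.

\subsection{Weighted candidates}

We will give each candidate $x$ a positive integer weight $w(x)$, of polynomially bounded value. The \emph{cost} of a ranking is the sum of $w(x)w(y)$ over the violated arcs $x\to y$. Weights are removed by the following known lemma \cite{conitzer}; the averaging proof can be found in \cite{peters}.

\begin{lemma}\label{lem:copies}
Replace each candidate $x$ by $w(x)$ copies that are consecutive for every voter, and among which the arcs form no cycle. The minimum number of violated arcs in the new profile equals the minimum cost in the weighted profile.
\end{lemma}

\begin{proof}
Given a ranking of the weighted candidates, replace each by its copies in topological order. The number of violated arcs is then the cost. Conversely, given a ranking of the copies, keep one copy of each candidate, chosen uniformly and independently. The expected cost of the resulting ranking is the number of violated arcs between copies of different candidates.
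\end{proof}

We will often insert a candidate $x$ into a fixed ranking of other candidates. Moving $x$ from just before $y$ to just after $y$ changes the cost, per unit of weight of $x$, by $+w(y)$ if $x\to y$, by $-w(y)$ if $y\to x$, and by $0$ if they are tied.

Both reductions are from Vertex Cover \cite{karp}. Throughout, $G$ is a graph with vertices $1,\dots,N$ and $m\ge1$ edges, and $\tau$ is the minimum size of a vertex cover. Adding one endpoint of each uncovered edge to a set of vertices gives a cover, so
\begin{equation}\label{eq:vc}
\tau=\min_{Y\subseteq\{1,\dots,N\}}\bigl(|Y|+\text{number of edges disjoint from }Y\bigr).
\end{equation}

\section{Proof of Theorem~\ref{th:three}}\label{sec:three}

We define a family of three-voter profiles, represent it in every normed plane, and then prove hardness on this family.

\subsection{Interval profiles}

In an \emph{interval profile}, each candidate has two real keys $x_1$ and $x_2$, and all keys are distinct. Voter~1 ranks by increasing $x_1$, voter~2 by increasing $x_2$, and voter~3 by decreasing $\min(x_1,x_2)$. We identify a candidate with the interval between its keys, coloured \emph{red} if $x_1<x_2$ and \emph{blue} otherwise. Two intervals \emph{cross} if they meet and neither contains the other.

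\begin{lemma}\label{lem:intervals}
In an interval profile, every arc has margin $1$. Of two intervals, the one that ends first beats the other, unless they cross and have different colours, in which case it loses.
\end{lemma}

\begin{proof}
Let $I=[l,r]$ and $I'=[l',r']$ with $r<r'$. Among voters 1 and 2, the one who uses the key $r'$ for $I'$ prefers $I$. Call the other one $v$; this voter uses the key $l'$. If $r<l'$, then $v$ prefers $I$ and voter~3 prefers $I'$. If $l'<l$, then $v$ prefers $I'$ and voter~3 prefers $I$. If $l<l'<r$, then voter~3 prefers $I'$, and $v$ prefers $I$ exactly when $v$ uses the key $l$ for $I$, that is, when the colours agree.
\end{proof}

\begin{lemma}\label{lem:embed}
Under any norm on $\R^2$, every interval profile is 2-Euclidean, even after adding a voter whose ranking is the reverse of that of voter~1. Under a fixed $\ell_p$ norm, a rational representation can be computed in polynomial time.
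\end{lemma}

\begin{proof}
Replace the keys by their ranks $1,\dots,K$. A norm is convex, hence differentiable on a dense set, and its derivative $\varphi$ at a point $u$ satisfies $\varphi(u)=\|u\|$. These derivatives all have dual norm~$1$. If they were all proportional, the norm would be the absolute value of one linear form, which is impossible. So there are points $u_1,u_2$ at which the derivatives $\varphi_1,\varphi_2$ are linearly independent. Choose $c_1,c_2>0$ such that
\[
c_1\max_i|\varphi_i(z)|\le\|z\|\le c_2\max_i|\varphi_i(z)|\qquad(z\in\R^2),
\]
and let $\beta>c_2/c_1$. Place the candidate with keys $x_1,x_2$ at the point $z$ with $\varphi_i(z)=\beta^{-x_i}$ for $i=1,2$.

Place voter~3 at the origin. As $\|z\|\beta^{\min(x_1,x_2)}\in[c_1,c_2]$, this voter ranks by decreasing $\min(x_1,x_2)$. For $i=1,2$, place voter $i$ at $Ru_i$, and place the additional voter at $-Ru_1$. As $R\to\infty$,
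\[
\|{\pm}Ru_i-z\|=R\|u_i\|\mp\varphi_i(z)+o(1).
\]
So these voters have the required rankings when $R$ is large.

\medskip\noindent\textbf{Explicit construction.}
For $1<p\le\infty$, place the candidates at $(3^{-x_1},3^{-x_2})$, and the four voters at $(R,0)$, $(0,R)$, $(0,0)$ and $(-R,0)$. Here one can take $c_1=1$ and $c_2=2$. For $z\in[0,1]^2$ and $R\ge2$, the term $o(1)$ above is zero if $p=\infty$. If $p<\infty$, it lies in $[0,(R-1)^{1-p}]$, because $(r^p+1)^{1/p}\le r+r^{1-p}$ for $r>0$. Distinct coordinates of candidates differ by more than $3^{-K}$. It therefore suffices to take $R=1+3^{qK}$, where $q$ is a fixed positive integer with $q(p-1)\ge1$. All coordinates have $O(K)$ bits. For $p=1$, apply the map $(x,y)\mapsto(\frac{x+y}2,\frac{x-y}2)$, which is an isometry from $\ell_\infty$ to $\ell_1$.
\end{proof}

\subsection{The reduction}

By adding two vertices if necessary, assume that vertices 1 and 2 of $G$ are isolated. We use $m+N$ \emph{zones} on the real line. Zone $h\le m$ belongs to the $h$-th edge, and zone $m+i$ belongs to vertex $i$. Write $[l,r]_h=[20h+l,20h+r]$. The integer $M$ will be fixed below.

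Every zone $h$ has a \emph{triangle} of three intervals of weight $2M$:
\[
a_h=[2,6]_h\ \text{(blue)},\qquad b_h=[7,9]_h\ \text{(blue)},\qquad c_h=[5,10]_h\ \text{(red)}.
\]
For the $h$-th edge $\{i,j\}$, where $3\le i<j$, we add five intervals:
\[
\begin{array}{c|l|c|c}
&\text{interval}&\text{colour}&\text{weight}\\\hline
s_h&[-h,\ 20h+11]&\text{blue}&3jM\\
t_h&[4,12]_h&\text{blue}&3(j-i)M\\
u_h&[1,13]_h&\text{blue}&(3i-6)M\\
f_h&[20h+3,\ 20(m+i)+6+h/(m+1)]&\text{red}&1\\
g_h&[20h+8,\ 20(m+j)+6+h/(m+1)]&\text{red}&1
\end{array}
\]
For each vertex $i$, we add a red interval $z_i=[3,11]_{m+i}$ of weight~$1$.

The $L=2m+N$ intervals $f_h,g_h,z_i$ are \emph{light}, and the others are \emph{heavy}. The total heavy weight is $\Omega M$, where $\Omega$ is polynomially bounded and does not depend on $M$. Set $M=L\Omega+L^2$.

\medskip\noindent\textbf{The heavy candidates.}
The only crossing pairs of heavy intervals with different colours are the pairs $\{a_h,c_h\}$. By Lemma~\ref{lem:intervals}, the arcs between heavy candidates follow the order
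\[
(a_1b_1c_1)\,s_1t_1u_1\ \cdots\ (a_mb_mc_m)\,s_mt_mu_m\ (a_{m+1}b_{m+1}c_{m+1})\cdots(a_{m+N}b_{m+N}c_{m+N}),
\]
except that $c_h\to a_h$ for every $h$. Call a ranking \emph{regular} if it orders the heavy candidates in this way, up to putting each triangle in one of the three \emph{states} $abc$, $bca$, $cab$.

Among the heavy candidates, a regular ranking violates one arc per triangle and no other arc. Its total cost is thus at most
\[
4M^2(m+N)+L\Omega M+L^2<4M^2(m+N)+M^2.
\]
Any other ranking violates one arc in each triangle and at least one further arc between heavy candidates, which costs at least $M^2$. So every optimal ranking is regular.

\medskip\noindent\textbf{The light candidates.}
Fix the states of the triangles. If the $h$-th edge is $\{i,j\}$ with $i<j$, we say that
\begin{itemize}
\item $f_h$ is \emph{satisfied} if zone $h$ is in state $bca$ or zone $m+i$ is in state $abc$;
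\item $g_h$ is \emph{satisfied} if zone $h$ is in state $cab$ or zone $m+j$ is in state $abc$.
\end{itemize}
For each vertex $i$, we say that $z_i$ is \emph{satisfied} if zone $m+i$ is in state $bca$.

\begin{lemma}\label{lem:light}
For each light candidate $x$ there is a number $\kappa_x$, computable in polynomial time and independent of the states, with the following property. The least cost of inserting $x$ among the heavy candidates is $\kappa_x$ if $x$ is satisfied, and $\kappa_x+2M$ otherwise.
\end{lemma}

\begin{proof}
No blue interval contains the right endpoint of $x$. Hence $x$ beats all heavy intervals that end after it. Among those that end before it, $x$ beats exactly the blue ones that contain its left endpoint. These are
\[
\begin{array}{ll}
a_h,\ u_h,\ s_h,s_{h+1},\dots,s_m&\text{for }x=f_h,\\
b_h,\ t_h,\ u_h,\ s_h,s_{h+1},\dots,s_m&\text{for }x=g_h,\\
a_{m+i}&\text{for }x=z_i.
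\end{array}
\]
The \emph{first triangle} of $x$ is that of the zone in which $x$ starts. The cost of inserting $x$ just before this triangle does not depend on the states; write it as $\kappa_x+4M$. A position has \emph{level} $\lambda$ if inserting $x$ there costs $\kappa_x+\lambda M$. We move $x$ from the beginning of the ranking to the end, using the following table of successive levels inside a triangle.
\[
\begin{array}{l|ccc}
&abc&bca&cab\\\hline
x\text{ beats only }a,\text{ initial level }4&4,6,4,2&4,2,\mathbf0,2&4,2,4,2\\
x\text{ beats only }b,\text{ initial level }4&4,2,4,2&4,6,4,2&4,2,\mathbf0,2\\
x\text{ beats only }b,c,\text{ initial level }2&2,\mathbf0,2,4&2,4,6,4&2,4,2,4
\end{array}
\]
Before the first triangle, the level decreases to $4$. Inside it, the first row applies to $f_h$ and $z_i$, and the second row to $g_h$. For $z_i$ the level only increases afterwards, which proves the claim for $z_i$.

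Now let $\{i,j\}$, $i<j$, be the $h$-th edge. After $s_h$, $t_h$ and $u_h$, the levels are
\[
2+3j,\quad 2+3i,\quad 6i-4\quad\text{for }f_h,\qquad\quad
2+3j,\quad 2+6j-3i,\quad 6j-4\quad\text{for }g_h.
\]
Put $r=i$ for $f_h$ and $r=j$ for $g_h$, so that $x$ leaves zone $h$ at level $6r-4\ge14$. In the zone of a later edge $\{i',j'\}$, the level falls by $6$, rises by $3j'$, and then falls by $3(j'-i')+(3i'-6)=3j'-6$. So it returns to $6r-4$, and stays at least $8$ meanwhile. Next, it falls by $6$ in each of the zones $m+1,\dots,m+r-1$. Thus $x$ reaches the triangle of zone $m+r$ at level $2$, and the third row applies. After this triangle the level only increases.

The minimum level is therefore $0$ if $x$ is satisfied, and $2$ otherwise.
\end{proof}

We claim that the minimum number of unsatisfied light candidates, over all states, is $\tau$. Given states, let $Y$ be the set of vertices whose zone is in state $abc$. Each $z_i$ with $i\in Y$ is unsatisfied. If the $h$-th edge is disjoint from $Y$, then $f_h$ or $g_h$ is unsatisfied. By~\eqref{eq:vc}, this gives at least $\tau$ unsatisfied candidates. Conversely, let $Y$ be a vertex cover. Use state $abc$ for the vertices in $Y$ and $bca$ for the others. For an edge $\{i,j\}$ with $i<j$, use $bca$ if $j\in Y$ and $cab$ otherwise. Then only the $z_i$ with $i\in Y$ are unsatisfied.

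All light candidates can take their best positions simultaneously, and the arcs between them cost less than $L^2<2M$ in total. With $\kappa=4M^2(m+N)+\sum_x\kappa_x$, the minimum cost therefore lies in
\[
[\,\kappa+2M\tau,\ \kappa+2M(\tau+1)\,),
\]
and it determines $\tau$.

Replace each interval $x$ by $w(x)$ very slightly translated copies of the same colour. The result is an interval profile of polynomial size, and Lemma~\ref{lem:copies} applies to it. All margins are $1$, so the Kemeny and Slater objectives coincide. With Lemma~\ref{lem:embed}, this proves hardness of both problems for $n=3$.

For odd $n\ge5$, add pairs consisting of a copy of voter~1 and a voter with the reverse ranking. This changes no margin. For even $n\ge6$, first duplicate the three voters, which doubles all margins, and then add such pairs. Lemma~\ref{lem:embed} represents all these profiles, and Theorem~\ref{th:three} follows.\qed

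\section{Proof of Theorem~\ref{th:four}: the polynomial case}\label{sec:easy}

If the arcs form no cycle, any topological order violates none of them. It is then optimal for both rules, and it can be found from the profile alone.

Suppose that the norm on $\R^2$ comes from an inner product. By Radon's theorem, the four voters can be split into two groups whose convex hulls share a point $o$. Any three voters include one of the two groups, so their convex hull contains $o$. If $x\to y$, then at least three voters lie in the open half-plane of points closer to $x$ than to $y$. Hence $\|o-x\|<\|o-y\|$, and the arcs form no cycle.

The other polynomial cases of Corollary~\ref{cor} are well known. If $n\le2$, every arc agrees with the first voter. If $k=1$, every arc agrees with a fixed median voter.

\section{Proof of Theorem~\ref{th:four}: the hard cases}\label{sec:four}

We describe finitely many families of four-voter profiles, and prove hardness on each of them. We then show that each of the remaining normed spaces represents one whole family.

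\subsection{Profiles with four types of candidates}

Each candidate has a \emph{type} $A$, $B$, $C$ or $D$, and a real \emph{index} $\iota$. All indices are distinct. There is also a ranking of the candidates, the \emph{base order}, which ends with the candidates of type $A$ by decreasing index and is otherwise arbitrary. The voters rank as follows:
\[
\begin{array}{ll}
\text{voter 1:}&(A\cup B\text{ by increasing index})>C>D,\\
\text{voter 2:}&C>D>(A\text{ by decreasing index})>B,\\
\text{voter 3:}&(A\cup D\text{ by decreasing index})>B>C,\\
\text{voter 4:}&\text{the base order.}
\end{array}
\]
Seven orders within a type are left unspecified. A \emph{scheme} declares each of them to be one of the following: increasing index, decreasing index, the base order, or its reverse. A scheme is \emph{valid} if, on each of the types $B$, $C$ and $D$, either one of voters 1, 2, 3 uses the base order, or two of them use opposite orders.

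\begin{lemma}\label{lem:arcs}
In every profile of a valid scheme, the following hold.
\begin{enumerate}
\item All arcs within $B\cup C\cup D$ follow the base order. If $x$ precedes $y$ in the base order and their types are $(B,C)$, $(C,D)$ or $(D,B)$, then $x\to y$.
\item Of two candidates of type $A$, the earlier in the base order beats the later.
\item Let $x\in A$. Then $x$ beats the candidates of $B$ with index above $\iota(x)$, loses to those of $D$ with index above $\iota(x)$, and ties with the rest of $B\cup C\cup D$.
\end{enumerate}
The arcs in items 2 and 3 have margin $2$.
\end{lemma}

\begin{proof}
Voters 1, 2, 3 order the three types as $BCD$, $CDB$, $DBC$. Together with validity, this shows that they are never unanimous on a pair in $B\cup C\cup D$, and item~1 follows. On $A$, voters 2, 3 and 4 agree and voter~1 disagrees, which gives item~2. Finally let $x\in A$. Against $y\in B$, it has the votes of 2 and 3, and not that of 4. Against $y\in D$, it has the vote of 1, and not those of 2 and 4. In both cases the remaining vote is decided by the indices, as stated. Against $y\in C$, it has exactly the votes of 1 and 3.
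\end{proof}

\subsection{The reduction}

\begin{lemma}\label{lem:hard4}
For every valid scheme, Kemeny ranking and Slater ranking are NP-hard on the profiles of that scheme.
\end{lemma}

\begin{proof}
Put $M=m^2$, $T=3N+1$ and $\Gamma=M(mN+N+1)$. The candidates of type $A$ are, in base order, the vertices $1,\dots,N$ of $G$, each of weight $M$, followed by the edges, each of weight $1$. Their indices are $N+m,\dots,1$, and their total weight is $W=NM+m$. For $x\in A$ and $s\in\{0,\dots,T\}$, define a \emph{price} $\pi_x(s)$ as follows. For each vertex $i$, and each edge $e$ containing $i$, let
\[
\pi_i(3i-1)=1,\qquad \pi_i(3i+1)=0,\qquad \pi_e(3i)=Mi.
\]
All other prices are $\Gamma$.

The other candidates form a \emph{skeleton}, whose purpose is to charge these prices. In the base order, the skeleton is a sequence of triples. Each triple consists of three candidates of equal weight, of types $B,C,D$ in this order. In a \emph{raising triple} for $x\in A$, the members of types $B$ and $D$ have indices $\iota(x)+\frac12$ and $\iota(x)-\frac12$ respectively. In a \emph{lowering triple} for $x$, these two indices are exchanged. Indices of type $C$ are arbitrary, and equal indices in the skeleton are separated by small perturbations.

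Let $H=\Gamma+13WT(N+m)$. The skeleton consists of sections $1,\dots,T$. Section $s$ starts with one raising triple for each $x\in A$, whose members have weight $H+\pi_x(s)$. It ends with one lowering triple for each $x\in A$, whose members have weight $H+\pi_x(s-1)$. \emph{Slot} $s$ is the position just after section $s$, and slot $0$ is the position before section~1.

By Lemma~\ref{lem:arcs}, a ranking with the skeleton in base order costs at most
\[
W\bigl(W+6T(N+m)(H+\Gamma)\bigr)<H^2.
\]
Any other ranking reverses two consecutive members of the skeleton, and so costs at least $H^2$. We may thus keep the skeleton in base order.

Move $x\in A$ through the skeleton, and consider its insertion cost per unit of weight. Across its own raising triple in section $s$, this cost goes up by $H+\pi_x(s)$ in one step. Across its own lowering triple, it goes down by $H+\pi_x(s-1)$ in one step. Across any other triple, it either stays constant, or goes up and then returns to its previous value. Consequently, the cost in slot $s$ is $\kappa_x+\pi_x(s)$, for a number $\kappa_x$ computable in polynomial time. Moreover, no position in the first half of section $s$ is cheaper than slot $s-1$, and no position in the second half is cheaper than slot $s$. Moving all candidates of $A$ to these slots preserves their relative order. We may thus assume that each $x\in A$ lies in a slot $\sigma(x)$.

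With $\kappa=\sum_{x\in A}w(x)\kappa_x$, the cost is now
\[
\kappa+\sum_{x\in A}w(x)\pi_x(\sigma(x))+\text{cost of the violated arcs within }A.
\]
If a price $\Gamma$ is paid, this is at least $\kappa+\Gamma\ge\kappa+M(mN+\tau+1)$. Suppose that none is paid, and let $Y=\{i:\sigma(i)=3i-1\}$. The vertices are in base order among themselves, and they pay $M|Y|$. An edge in slot $3i$ pays $Mi$. It is ranked before the vertices $i+1,\dots,N$, and also before $i$ if $i\notin Y$. Its price and its arcs with the vertices therefore contribute $MN$ if $i\in Y$, and $MN+M$ otherwise. The arcs between edges cost less than $M$ in total. By~\eqref{eq:vc}, the minimum cost lies in
\[
[\,\kappa+M(mN+\tau),\ \kappa+M(mN+\tau+1)\,),
\]
and it determines $\tau$.

Replace each candidate by copies that are consecutive in the base order and have nearly equal, decreasing indices. This is again a profile of the scheme, so Lemma~\ref{lem:copies} gives hardness of Slater ranking. Every arc has margin at least $2$, and the optimal ranking described above violates only arcs of margin $2$. The optimal Kemeny value is therefore twice the optimal Slater value.
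\end{proof}

\subsection{The representation}

Let $S$ be the unit sphere of the norm. Voter~4 will be at the origin, and all candidates will be close to $S$. For the positions $v_1,v_2,v_3$ of the other voters, write $\rho_i(z)=\|z-v_i\|$. We call $\rho_i$ \emph{radial} on a curve in $S$ if $\rho_i(z)=\pm\|z\|+\text{constant}$ in a neighbourhood of the curve, and \emph{positively radial} if the sign is $+$.

A \emph{frame} consists of points $v_1,v_2,v_3$ and four curves $A(t),B(t),C(t),D(t)$ in $S$, defined on a common open interval, such that:
\begin{enumerate}
\item[(F1)] $\rho_1(A(t))=\rho_1(B(t))$ is strictly increasing in $t$, and $\rho_3(A(t))=\rho_3(D(t))$ is strictly decreasing in $t$.
\item[(F2)] The values taken on the whole curves are ordered as follows:
\[
\rho_1:\ A\cup B<C<D,\qquad \rho_2:\ C<A\cup D<B,\qquad \rho_3:\ A\cup D<B<C.
\]
\item[(F3)] Either $\rho_2$ is smaller on $D$ than on $A$ and strictly decreases along $A$, or $\rho_2(z)-\|z\|$ is constant in a neighbourhood of $A\cup D$.
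\item[(F4)] On each of $B,C,D$, each $\rho_i$ is strictly monotone or radial. Moreover, on each of these curves, some $\rho_i$ is positively radial, or two of the $\rho_i$ are strictly monotone in opposite directions.
\end{enumerate}

\begin{lemma}\label{lem:frame}
If a normed space has a frame, then there is a valid scheme all of whose profiles have a representation in that space.
\end{lemma}

\begin{proof}
Given types, indices and a base order, assign to each candidate $x$ a parameter $t_x$ that increases strictly with the index. If $x$ has type $X$ and is the $j$-th candidate in the base order, place it at $(1+j\delta)X(t_x)$, where $\delta>0$ is small enough to preserve all distance comparisons that are strict for $\delta=0$. The origin then ranks by the base order. Within a type, voter $i$ ranks by increasing or decreasing index if $\rho_i$ is strictly monotone, and by the base order or its reverse if $\rho_i$ is radial. By (F1)--(F3), the rankings have the required form; in the second case of (F3), we use that the base order ends with $A$ by decreasing index. The scheme depends only on the frame, and it is valid by (F4).
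\end{proof}

\begin{example}
Under $\ell_\infty$, the following is a frame, scaled by a factor $10$. Take $v_1=(-10,20)$, $v_2=(1,-2)$, $v_3=(-10,0)$ and $0<t<\frac12$.
\[
\begin{array}{l|ccc}
&\rho_1&\rho_2&\rho_3\\\hline
A(t)=(-10,1-t)&19+t&11&1-t\\
B(t)=(9+t,10)&19+t&12&19+t\\
C(t)=(10,1+t)&20&9&20\\
D(t)=(-10,t-1)&21-t&11&1-t
\end{array}
\]
\end{example}

A norm comes from an inner product if and only if it satisfies the parallelogram law, which involves only two vectors. So each space in the hard cases of Theorem~\ref{th:four} contains either a 3-dimensional inner product space, or a plane whose norm does not come from an inner product. By Lemmas~\ref{lem:hard4} and~\ref{lem:frame}, it remains to find a frame in these spaces.

For the planes we use the classical monotonicity lemma of Minkowski geometry (see \cite{msw}), which we prove in the form we need. A \emph{supporting form} at $z\in S$ is a linear form $\psi$ with $\psi(z)=1$ and $\psi\le\|\cdot\|$. From here on, an arc means an arc of the curve $S$.

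\begin{lemma}\label{lem:mono}
In a normed plane, let $v\ne0$ and $\rho(z)=\|z-v\|$. Along each of the two halves of $S$ that go from $v/\|v\|$ to $-v/\|v\|$, the function $\rho$ is nondecreasing. If $\rho$ is constant on an open arc, then this arc is a segment, and $\rho(z)=|\psi(z-v)|$ near it, where $\psi$ is its supporting form. In that case $\rho$ is radial on the arc, and positively radial if $\|v\|\le1$.
\end{lemma}

\begin{proof}
Let $x$ precede $y$ in the interior of one half. The ray from $0$ through $x$ meets the segment $[v,y]$ at a point $z$, and $\|x-z\|=\bigl|\|y\|-\|z\|\bigr|\le\|y-z\|$. Hence
\[
\|x-v\|\le\|y-z\|+\|z-v\|=\|y-v\|.
\]
Equality forces $\bigl|\|y\|-\|z\|\bigr|=\|y-z\|$. The norm is then linear on the cone spanned by $y$ and $z$, so $[x,y]\subseteq S$.

Suppose that $\rho$ has the constant value $r$ on an open segment $J\subseteq S$ with supporting form $\psi$. Then $r>0$, and $(J-v)/r$ is a segment of $S$ parallel to $J$, so it lies on one of the lines $\psi=\pm1$. Near $J$ we thus have $\|z\|=\psi(z)$ and $\rho(z)=|\psi(z)-\psi(v)|$. If $\|v\|\le1$, then $1-\psi(v)=r>0$, so the sign is positive.
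\end{proof}

In particular, every arc has a subarc on which $\rho$ is strictly monotone or radial.

\subsection{A frame in three-dimensional Euclidean space}

Take $v_1=(-1,0,0)$, $v_2=(0,-1,0)$ and $v_3=(0,0,-1)$. On $S$, the function $\rho_i$ increases with the $i$-th coordinate. For small $t>0$, let
\begin{align*}
A(t)&=(t,\ *,\ -\tfrac35-t),&B(t)&=(t,\ *,\ -t),\\
C(t)&=(\tfrac23+t,\ -*,\ \tfrac23-t),&D(t)&=(*,\ t,\ -\tfrac35-t),
\end{align*}
where each $*$ is the positive number that gives a unit vector. The limits at $t=0$ are $(0,\frac45,-\frac35)$, $(0,1,0)$, $(\frac23,-\frac13,\frac23)$ and $(\frac45,0,-\frac35)$, which gives (F2). Each $*$ is strictly decreasing in $t$, and (F1), (F3) and (F4) can be read off the coordinates.

\subsection{A frame in a strictly convex plane}

Suppose that $S$ contains no segment, and that the norm does not come from an inner product. The monotonicity in Lemma~\ref{lem:mono} is then strict. For $a\ne b$, let $V(a,b)=\{z:\|z-a\|<\|z-b\|\}$. By the triangle inequality, this open set is star-shaped about $a$. By strict convexity, a point equidistant from $a$ and $b$ enters $V(a,b)$ as soon as it moves towards $a$.

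By a theorem of Mann \cite{mann}, a norm for which all the sets $V(a,b)$ are convex comes from an inner product.\footnote{In the present case there is a short proof. If $V(w,-w)$ and $V(-w,w)$ are convex, then they are opposite half-planes, since they are disjoint and their union is dense. The line $\R u$ between them satisfies $\|tu+w\|=\|tu-w\|$ for all $t$, so the linear reflection that fixes $u$ and negates $w$ is an isometry. If this holds for all $w\neq 0$, the compact group of linear isometries is infinite. It preserves some inner product, and then contains all its rotations.} So some $V(a,b)$ is not convex. Being open, it contains two points but not their midpoint. Contract these two points towards $a$ until their midpoint is equidistant from $a$ and $b$. After a translation and a scaling, we have $a,b\in S$ and a vector $v\ne0$ with $v,-v\in V(a,b)$.

Write $\rho^+(z)=\|z-v\|$ and $\rho^-(z)=\|z+v\|$, and orient both halves of $S$ from $v/\|v\|$ to $-v/\|v\|$. Along each half, $\rho^+$ increases and $\rho^-$ decreases. Both functions are smaller at $a$ than at $b$, so $a$ and $b$ are interior to different halves. The half containing $a$ has an interior point $d$ with $\rho^+(d)=\rho^-(d)$; call this value $\mu$. The point $-d$ lies on the half containing $b$, and both functions equal $\mu$ there too. Hence $\rho^+(b)\le\mu$ or $\rho^-(b)\le\mu$. Exchanging $v$ and $-v$ if necessary, assume the former. Now move $b$ backwards along its half until $\rho^+(b)=\rho^+(a)$. We obtain
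\[
\rho^+(a)=\rho^+(b)<\mu<\rho^-(a)<\rho^-(b).
\]

Let $v_1=v$. Obtain $v_2$ by moving $-v$ slightly towards $-d$, so that $\rho_2(-d)<\rho_2(d)$. Then obtain $c$ by moving $-d$ slightly backwards along its half. If these moves are small enough,
\[
\rho_1(a)=\rho_1(b)<\rho_1(c)<\rho_1(d),\qquad \rho_2(c)<\rho_2(d)<\rho_2(a)<\rho_2(b).
\]
Moreover, by Lemma~\ref{lem:mono}, near each of $a,b,c,d$ the function $\rho_2$ still strictly decreases in the direction in which $\rho_1$ increases.

The points $d,\ a,\ v/\|v\|,\ b,\ c,\ -d$ lie in this order on a half of $S$. Choose $v_3$ on the arc between $d$ and $a$, equidistant from them. By Lemma~\ref{lem:mono},
\[
\rho_3(d)=\rho_3(a)<\rho_3(b)<\rho_3(c),
\]
and $\rho_3$ is strictly monotone near each of the four points.

Let $A(t)$ move from $a$ towards $v_3$. Along this curve $\rho_1$ increases, while $\rho_2$ and $\rho_3$ decrease. Define $B(t)$ near $b$ and $D(t)$ near $d$ by the equalities in (F1), and let $C(t)$ move along $S$ from $c$. For small $t>0$, conditions (F1)--(F3) hold. So does (F4), since $\rho_1$ and $\rho_2$ vary in opposite directions on each curve.

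\subsection{A frame in a plane that is not strictly convex}

Choose linear coordinates in which $F=\{-1\}\times[-1,1]$ is a maximal segment of $S$. Then
\[
|x|\le\|(x,y)\|\le\max(|x|,|y|),\qquad\text{and}\qquad \|(x,y)\|=|x|\iff|y|\le|x|.
\]
Let $P=(-1,1)$ and $Q=(1,1)$, and let $U$ be the open upper arc of $S$ from $P$ to $Q$. Its points satisfy $|x|<1$ and $y\ge1$. A supporting form $\psi(x,y)=\psi_1x+\psi_2y$ at a point of $U$ has $|\psi_1|\le1$, and hence $\psi_2>0$.

\medskip\noindent\textbf{Voters 1 and 3.}
Let $v_3=(-1,0)$, and let $h$ exceed the ordinates of all points of $S$. The point $(s,h)$ is strictly closer to $v_3$ than to $Q$ when $s=-1-h$, and strictly closer to $Q$ when $s=-1+h$. So we can choose $v_1=(s,h)$, with $|s+1|<h$, at the same distance $\lambda$ from $v_3$ and from $Q$. Note that $\lambda>|s+1|$. The convex function $y\mapsto\rho_1(-1,y)$ equals $\lambda$ at $y=0$ and $|s+1|$ at $y=h$. It is therefore strictly decreasing near $0$, and $\rho_1(P)<\lambda$.

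The function $\rho_1$ cannot have a constant value greater than $\rho_1(P)$ on a subarc of $U$. Indeed, Lemma~\ref{lem:mono} would give $\rho_1(z)=|\psi(z-v_1)|$ on this subarc. But $\psi(z-v_1)<\rho_1(z)$, since $z-v_1$ has negative ordinate, $\psi_2>0$ and $|\psi_1|\le1$. On the other hand,
\[
\psi(v_1-z)=\psi(v_1)-1\le\psi(v_1-P)\le\rho_1(P).
\]
Along $U$, the function $\rho_1$ is piecewise monotone and goes from $\rho_1(P)$ to $\lambda$. So for every small $\eta>0$ there is an open arc $J\subseteq U$ on which $\rho_1$ strictly increases towards $Q$, with values in $(\lambda-\eta,\lambda)$.

Choose $b\in J$. Let $a=(-1,y_0)$, with $y_0>0$ small, satisfy $\rho_1(a)=\rho_1(b)$, and let $d=(-1,-y_0)$. Then $\rho_1(d)>\lambda$. Choose $c$ in the interior of $-F$, close to $Q$. If $\eta$ is small enough,
\[
\rho_1(a)=\rho_1(b)<\rho_1(c)<\rho_1(d),\qquad \rho_3(a)=\rho_3(d)<\rho_3(b)<\rho_3(c)=2.
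\]
Here $\rho_3(a)<\rho_3(b)$ because $y_0\to0$ as $\eta\to0$, while $U$ is at positive distance from $v_3$. Also $\rho_3(b)=\|b+(1,0)\|<2$, because the only supporting form at $(1,0)$ is the abscissa, which is less than $1$ at $b$.

\medskip\noindent\textbf{Voter 2.}
Let $\psi$ be a supporting form at $b$. If $b$ has negative abscissa, put $u=b$. Otherwise put $u=(-\theta,1)$, with $\theta>0$ small. In both cases the abscissa $u_1$ of $u$ satisfies $0<-u_1<\psi(u)$. Let $v_2=-\varepsilon u$, with $\varepsilon>0$ small. Then $\rho_2(z)=\|z\|-\varepsilon u_1$ near $a$ and $d$, and $\rho_2(z)=\|z\|+\varepsilon u_1$ near $c$. Since $\rho_2(b)\ge1+\varepsilon\psi(u)$, we get
\[
\rho_2(c)<\rho_2(d)=\rho_2(a)<\rho_2(b).
\]
A point that moves from $b$ towards $Q$ moves away from $u/\|u\|=-v_2/\|v_2\|$. By Lemma~\ref{lem:mono}, $\rho_2$ is nonincreasing along $J$ just after $b$.

\medskip\noindent\textbf{The curves.}
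Let $B(t)$ run towards $Q$ along a short subarc of $J$, after $b$ and close to it. By Lemma~\ref{lem:mono}, we can choose this subarc so that $\rho_2$ is strictly decreasing or positively radial on it, and $\rho_3$ is strictly monotone or radial. Let $A(t)=(-1,y(t))$ be the point near $a$ with $\rho_1(A(t))=\rho_1(B(t))$, and let $D(t)=(-1,-y(t))$. The function $y(t)$ is positive and strictly decreasing, so (F1) holds, and $\rho_1$ is strictly monotone on $D$. Let $C(t)$ run along a short arc near $c$ on which $\rho_1$ and $\rho_3$ are strictly monotone or radial.

Condition (F2) follows from the strict inequalities at $a,b,c,d$, and the second case of (F3) holds. Finally, $\rho_2$ is positively radial on $C$ and $D$, and on $B$ it is positively radial or varies oppositely to $\rho_1$. This gives (F4), and completes the proof of Theorem~\ref{th:four}.\qed

\medskip
Each of the reductions and algorithms above applies to both rules, so Corollary~\ref{cor} follows as well.

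\section{Conclusion}

Kemeny ranking and Slater ranking are NP-hard for three voters in any normed plane, and they become polynomial if either the dimension or the number of voters is lowered. Among all larger fixed dimensions and numbers of voters, the only case that is not NP-hard (unless $\mathrm{P}=\mathrm{NP}$) is that of four voters in an inner product plane.

Two questions are left open by our constructions.
\begin{itemize}
\item The coordinates in Lemma~\ref{lem:embed} have polynomially many bits, but the ratios between distances are exponential. Is the three-voter problem under $\ell_2$ still hard when all points lie on a grid of polynomial size?
\item For three voters with unrestricted preferences, deciding whether a given candidate is first in some Kemeny ranking is $\Theta_2^p$-complete \cite{madarasi}. Is this also true for interval profiles, and hence in every normed plane?
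\end{itemize}

\end{document}
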